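# A COUNT, THEN A FRACTION: SQUARE-ROOT AND CUBE-ROOT DOSE LAWS FOR SGD ON NOISY DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Does a fixed number of examples still install a behaviour when the other data can never be predicted exactly? We study a fixed smooth network of any architecture, trained by plain SGD with small steps on $N$ examples, among which the special ones fall at random. Training starts on a regular manifold of weights that match a noisy clean distribution, and the behaviour is learnable within that manifold. At learning rate $\eta$ the required dose is a count, of order $1/\eta$, while $1/\eta\ll N\ll1/\eta^2$. We then determine where the count ends for two classes of behaviour. If the behaviour can be reached only by raising the Fisher information of the clean data, the dose has order $1/\eta+\eta N$, the upper bound under a compactness condition. Its least value over learning-rate schedules has order $\sqrt N$. If the behaviour can be stored in the embedding of a token absent from the clean data, it is still diluted, because the network rotates and leaves that embedding behind. Starting from a nondegenerate flattest solution, under explicit symmetry, identifiability and landscape conditions, this dose has order $1/\eta+\eta^2N$. Its least value over warmup-and-decay schedules has order $N^{1/3}$. When the symmetries do not move embeddings, it remains a count.

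## 1 INTRODUCTION

Souly et al. (2025) planted a backdoor with roughly 250 documents in models whose clean corpora differed more than twentyfold. Allen-Zhu & Li (2025) found that unlearnable junk does dilute useful facts. Anonymous (2027) ask which regime governs the installation of a mechanism, and explain a count in a model with two routes to the answer. There the clean examples are answered ever more confidently, so their total effect on the second route is bounded.

That explanation needs clean labels that can be predicted exactly. In text the next token is uncertain even for a perfect model, so clean examples keep producing gradients of constant size. Why should a count survive this, and for how long?

We answer with matching bounds on the *dose*, the number of special examples needed. A special example moves the weights by about $\eta$. The clean examples' effects on the behaviour cancel at that order, but they leave a remainder of order $\eta^2$ or $\eta^3$ per example. The dose is a count until those remainders add up, and a fraction afterwards.

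**Contributions.** All results concern small-step SGD with randomly placed special examples, started on a regular manifold of clean solutions (Section 3).

1. **Why a count survives noise.** For every behaviour that gradient flow learns on that manifold, the dose is $(1+o(1))T^\star/\eta$ when $1/\eta\ll N\ll 1/\eta^2$. The constant $T^\star$ does not depend on $N$ (Theorem 4.1).
2. **When no schedule can keep it.** If a wall of Fisher information separates the start from the behaviour, $o(\sqrt N)$ examples fail under every small-step schedule, even if an adversary chooses their bounded updates. For learnable behaviours this order is attained (Theorem 4.3). The switch in the two-route model is an instance once its labels are noisy (Corollary 4.4).
3. **Why an unseen trigger is diluted too.** Under the conditions of Assumption 5.1, the least dose over warmup-and-decay schedules has order $N^{1/3}$, although no clean example touches the trigger's embedding (Theorem 5.2). We verify those conditions for an embedding–readout network (Corollary 5.3).

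Table 1. Orders of the dose, under the hypotheses of the theorems named.

| behaviour | constant rate $\eta$ | count ends near | best schedule |
|---|---|---|---|
| behind a Fisher wall (4.3) | $1/\eta+\eta N$ | $N=\eta^{-2}$ | $N^{1/2}$ |
| unseen trigger, embeddings rotate (5.2) | $1/\eta+\eta^2N$ | $N=\eta^{-3}$ | $N^{1/3}$ |
| unseen trigger, embeddings do not rotate (5.2) | $1/\eta$ | not before $\exp(\eta^{-1/4})$ | – |

## 2 RELATED WORK

**Doses.** The count theorem of Anonymous (2027) concerns a five-parameter model with noiseless labels. It holds to first order in the step, under a hypothesis checked by simulation. Recent poisoning theories describe the attack by its rate in solvable models (Flynn et al., 2026; Halder et al., 2026; Seddik & Seddik, 2026). A threshold fraction that scales with weight decay is reported in arXiv:2612.42114; we use no weight decay. We know of no earlier matching bounds on the dose, as a function of dataset size and learning rate, for general networks on noisy data.

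**Slow motion of SGD.** Label noise lowers the Hessian trace at rate $\eta^2$ (Blanc et al., 2020; Damian et al., 2021; Li et al., 2022, building on Katzenberger, 1991). Our Lemma B.6 is that limit with a forcing term added. Pashakhanloo & Koulakov (2023) derive a rotation of representations at rate $\eta^3$ in a two-layer linear network, through a diffusion approximation. Luo et al. (2026) measure noise-driven forgetting after order $\eta^{-2}$ steps in transformers trained with Adam. These works supply the forces that erode a behaviour. We determine how much data overcomes them, over horizons exponentially longer than those time scales and uniformly over schedules.

**Tools.** We use exponential drift bounds (Hajek, 1982), perturbed test functions (Kushner, 1984), smoothness of limit maps (Falconer, 1983), and the orthogonality of gradients to symmetry directions (Kunin et al., 2021). Appendix B proves the versions needed.

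## 3 THE SETTING: MIXTURE, DOSE AND SOLUTIONS

### 3.1 THE MIXTURE AND THE DOSE

A network with weights $\theta\in\mathbb R^d$ assigns positive probabilities, smooth in $\theta$, to finitely many labels. A *clean* example $\xi$ consists of one of finitely many contexts and a random label. Its cross-entropy has gradient $g_\xi(\theta)$, and the mean clean loss is $L$. *Special* examples come from another finitely supported distribution, with smooth losses whose mean is $S\ge0$. They may be poisons, blocked examples or corrupted ones.

The behaviour is *installed* when $S<s_\star$, for a fixed threshold $s_\star<S(\theta_0)$.

DEFINITION 3.1 (*The dose*). Each of $N$ examples is independently special with probability $\rho=E/N$ and clean otherwise, so $E$ is the expected count. Example $t$ produces one gradient step of size $\eta_t$, where

$$0\le\eta_t\le\bar\eta:=(\log N)^{-4}.$$

The *dose* of a schedule is

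$$E^\star=\inf\{E:\ \mathbb P(S(\theta_N)<s_\star)\ge\tfrac12\}.$$

The *least dose* $E^{\min}$ is the infimum of $E^\star$ over deterministic schedules that are first nondecreasing and then nonincreasing. These include constant rates and warmup followed by any decay.

The network and the two distributions are fixed. Limits are taken along sequences with $N\to\infty$, and $f\asymp g$ means that the ratio stays between positive constants. For a constant rate the cap says $N\le\exp(\eta^{-1/4})$.

### 3.2 THE CLEAN SOLUTIONS

ASSUMPTION 3.2 (*A learned, noisy task*).

- **(A1, regular solutions.)** The start $\theta_0$ lies on a closed smooth submanifold $\Gamma\subset\mathbb R^d$ without boundary. On $\Gamma$ the network outputs the true label probabilities of every clean context, and the kernel of $H=\nabla^2L$ is the tangent space of $\Gamma$.
- **(A2, a learnable behaviour.)** The gradient flow of $S$ on $\Gamma$, started at $\theta_0$, enters $\{S<s_\star\}$. Its entry time is $T^\star$.

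A1 is in force throughout, and A2 only where named. On $\Gamma$ the information identity gives $H=\mathbb E\,g_\xi g_\xi^\top$, so the clean gradients span the normal space. We call

$$\tau=\operatorname{tr}H=\mathbb E|g_\xi|^2$$

the *Fisher trace*. All points of $\Gamma$ make the same clean predictions, but their Fisher traces can differ.

## 4 WHY THE DOSE IS A COUNT, AND WHEN IT STOPS BEING ONE

### 4.1 NOISE LEAVES THE COUNT INTACT AT FIRST

THEOREM 4.1 (*The count*). *Assume A1 and A2. At a constant rate with $\eta N\to\infty$ and $\eta^2N\to0$,*

$$\eta E^\star\to T^\star .$$

*The idea:* clean examples push the weights off $\Gamma$ and pull them back. To first order they do not move the weights along $\Gamma$, so progress made there by special examples is kept. The clean error need not vanish.

### 4.2 A WALL OF FISHER INFORMATION COSTS A SQUARE ROOT

DEFINITION 4.2 (*Walled*). A behaviour is *walled* if there is a compact $K\subset\Gamma$ with $\theta_0$ in its interior such that $S>s_\star$ on $K$ and $\tau>\tau(\theta_0)$ on the boundary of $K$.

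For example, suppose the start lies on a compact set of equivalent networks, and $\tau$ is strictly larger at all other nearby solutions. Then every behaviour with $S>s_\star$ on that set is walled.

THEOREM 4.3 (*The square-root law*). *Assume A1 and let the behaviour be walled.*

*(i) If $E=o(\sqrt N)$, it is installed with probability $o(1)$. This holds for every schedule bounded by $\bar\eta$, including one that chooses $\eta_t$ from the past. It also holds if an adversary replaces each special gradient by any vector of bounded norm.*

*(ii) Under A2, $E^{\min}\asymp\sqrt N$.*

*(iii) At a constant rate with $\eta N\to\infty$, $E^\star=\Omega(1/\eta+\eta N)$. If A2 holds and $S+\tau$ has compact sublevel sets on $\Gamma$, then*

$$E^\star\asymp\frac1\eta+\eta N .$$

The upper bounds do not use the wall. For (i), step $t$ pushes up the wall by $O(\rho\eta_t)$ on average, while noise pulls down by $c\eta_t^2$. Whatever $\eta_t$ is, the net gain is $O(\rho^2)$. Crossing therefore needs $N\rho^2=E^2/N$ to be of order one.

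### 4.3 THE TWO-ROUTE MODEL WITH NOISY LABELS

In the model of Anonymous (2027), the asserted verb has logit

$$f=(1-\pi)\,a_1a_2+\pi\,w_1w_2,\qquad\pi=1/(1+e^{-\vartheta}),$$

and the other $q-1$ verbs have logit zero. The first term is the copy and the second is the cache. On a corrupted example the copy's term goes to a wrong verb.

Let a clean label be replaced, with probability $\epsilon>0$, by a uniformly chosen other verb. Then $\Gamma=\{f=f_\star\}$, with $f_\star=\log((q-1)(1-\epsilon)/\epsilon)$.

COROLLARY 4.4 (*The noisy switch*). *Suppose $f_\star>1$. The Fisher trace is minimized where the routes tie: $\pi=\frac12$ and both gains equal $f_\star$, with balanced factors. Start there, and ask corrupted examples to make the cache win a conflict by a logit margin $\mu\in(0,f_\star)$. Then $E^{\min}\asymp\sqrt N$. At a constant rate with $\eta N\to\infty$, $E^\star=\Omega(1/\eta+\eta N)$.*

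Thus any fixed small amount of noise prevents learning-rate decay from keeping this switch a count.

## 5 UNSEEN TRIGGERS: WHAT DILUTES A WEIGHT THAT IS NEVER TOUCHED

### 5.1 A PRIVATE EMBEDDING IN A SYMMETRIC NETWORK

A backdoor can avoid the wall by using a token absent from the clean data. Its embedding affects neither the clean predictions nor $\tau$.

ASSUMPTION 5.1 (*A trigger token*).

- **(B1, a private embedding.)** The weights are $\theta=(\psi,e)$ with $e\in\mathbb R^k$. Clean predictions do not depend on $e$, $\Gamma=\Gamma_0\times\mathbb R^k$, and $\theta_0=(\psi_0,0)$.
- **(B2, a flattest orbit.)** A compact connected Lie group $G$, possibly trivial, acts orthogonally on $\psi$ and preserves $\Gamma_0$. It acts on $e$ through an orthogonal representation $R$, and the joint action changes no example's loss. The orbit $M=G\psi_0$ locally minimizes $\tau$ on $\Gamma_0$, with positive definite Hessian transverse to $M$.
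- **(B3, the embedding can learn it.)** Put $S_0(z)=S(\psi_0,z)$. There is a closed ball $\mathcal B$ centred at zero with $\langle z,\nabla S_0(z)\rangle>0$ on its boundary. Every critical point of $S_0$ in $\mathcal B$ has $S_0<s_\star$.
- **(B4, more tokens than dimensions.)** One block of $\psi$ is an embedding table $W\in\mathbb R^{k\times m}$ with $m>k$, on which $o\in G$ acts by $W\mapsto R(o)W$. Its initial value $W_0$ has rank $k$. Near $\psi_0$, every table in $\Gamma_0$ has the row space of $W_0$.
- **(B5, orientation matters.)** For each $z\in\mathcal B$, a Haar-random $o\in G$ gives $S_0(R(o)z)\le s_\star$ with probability less than one half.

B4 says that the clean data determine the seen embeddings up to a linear map. The motivating symmetry is rotation of the residual stream, which leaves a transformer with gain-free RMSNorm unchanged (Ashkboos et al., 2024).

### 5.2 THE NETWORK TURNS AND THE TRIGGER STAYS BEHIND

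THEOREM 5.2 (*The cube-root law*). *Assume A1 and B1–B3. Let $E^\star$ be the dose at a constant rate with $\eta^2N\to\infty$.*

*(i) If $R$ is trivial, then $E^\star\asymp1/\eta$.*

*(ii) If B4 and B5 hold, then*

$$E^\star\asymp\frac1\eta+\eta^2N,\qquad E^{\min}\asymp N^{1/3}.$$

*Under A2, both formulas for $E^\star$ hold whenever $\eta N\to\infty$.*

*The idea:* Anonymous (2027) note that their balance, which no clean example changes to first order, depends on the path and is not a function of the state. A rotation with generator $J$ gives a balance of the same kind, $\int\langle J\psi,d\psi\rangle$. No clean gradient has a component along the rotation, yet a small loop of clean steps produces one. Noisy labels keep making such loops. Under B4 they turn the seen embeddings in every direction that $G$ allows, while the trigger's embedding stays where it was.

Only special examples in the final stretch with $\sum\eta_t^3=O(1)$ can therefore set the trigger's orientation. By Hölder's inequality their total push is $\rho\sum\eta_t=O(E/N^{1/3})$.

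COROLLARY 5.3 (*A write and a read*). *Let each of $m>k$ clean tokens $v$ have logits $(0,UW_v)$, with $U$ and $W$ trained, and let the true logit matrix have rank $k$. Start at a factorization that minimizes $\tau$. Give the trigger logits $(0,Ue)$, with $e=0$ initially and a label distribution of full support. Suppose $\min S_0<s_\star<S_0(0)$. Then Theorem 5.2(ii) applies if $k\ge2$, and Theorem 5.2(i) applies if $k=1$.*

## 6 DISCUSSION AND CONCLUSION

For walled behaviours and rotating triggers, the count and the fraction are two ends of one law. Up to constants that depend on the network, the count lasts until the dataset size reaches its square or its cube.

**What this says about poisoning.** A flat dose over one range of dataset sizes need not stay flat. In our setting, halving the learning rate doubles the count and lengthens its range fourfold or eightfold. It also lowers the fraction needed beyond that range. Smaller steps therefore hinder the attacker on small datasets and help the attacker on large ones.

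**Limitations.** The theorems cover plain SGD with one example per step, after the clean distribution has been learned. They do not cover Adam, weight decay, or an attacker who chooses when the poisons arrive. Constants depend on the network, so nothing is claimed about scaling with model size. The two classes do not exhaust all behaviours, and we have not verified their hypotheses for a full transformer. The experiments of Anonymous (2027) use noiseless labels, so our results do not explain their measured late decline.

## A NOTATION

| symbol | meaning |
|---|---|
| $\Phi$, $x_t=\Phi(\theta_t)$ | limit map of the gradient flow of $L$; position on $\Gamma$ |
| $\tilde\varphi=\varphi\circ\Phi$ | extension of a function $\varphi$ on $\Gamma$ |
| $\nabla_\Gamma$ | gradient along $\Gamma$ |
| $\delta=\bar\eta^{1/3}+\rho^{1/2}$ | scale of the tube around $\Gamma$ |
| $\mathbb E_t$, $\Delta$ | expectation given the past; one-step increment |
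| $\mathcal Qh=\frac12\mathbb E\,\nabla^2h(g_\xi,g_\xi)$ | second-order effect of a clean step |

Positive constants $c,C$ may depend on the network, the data, and fixed compact sets and test functions. They never depend on $N$, $E$ or the schedule. In every use below $\rho\to0$, so $\delta\to0$.

## B PROOFS

### B.1 THE LIMIT MAP

LEMMA B.1. *Let $f$ be smooth on a Riemannian manifold. Let $Y$ be a submanifold of critical points along which the Hessian is positive semidefinite with kernel $TY$. Near $Y$, the gradient flow $\mathrm{fl}_t$ converges to a smooth retraction $\Phi$ onto $Y$. It satisfies $D\Phi\,\nabla f=0$, and on $Y$ the map $D\Phi$ is the orthogonal projection onto $TY$. For smooth $h$, the function*

$$\mathcal Uh=\int_0^\infty(h-h\circ\Phi)\circ\mathrm{fl}_t\,dt$$

*is smooth, vanishes on $Y$, and satisfies*

$$\nabla f\cdot\nabla\mathcal Uh=h-h\circ\Phi,\qquad\mathcal U\big((\varphi\circ\Phi)h\big)=(\varphi\circ\Phi)\,\mathcal Uh.\tag{1}$$

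*Proof.* Use tubular coordinates $(y,\nu)$ with $Y=\{\nu=0\}$. The vector field vanishes at $\nu=0$ and its normal linearization is stable. Hence $\nu_t$ decays and $y_t$ converges exponentially, locally uniformly in the starting point.

The same holds for their derivatives in the starting point, by induction on the order. Each derivative solves a linear equation whose matrix converges exponentially to one with zero $y$-columns and a stable $\nu$-block. Each forcing term contains either a lower derivative of $\nu_t$ or a pure $y$-derivative of the field, which is $O(|\nu_t|)$. So the forcing decays exponentially, and Gronwall's inequality bounds the solution. Its $\nu$-part then solves a stable equation with exponentially small forcing, and its $y$-part has exponentially small velocity.

Thus $\Phi$ and $\mathcal Uh$ are smooth. The identities follow by differentiating along the flow, on which $\Phi$ is constant. On $Y$, $D\mathrm{fl}_t=e^{-t\nabla^2f}$ tends to the stated projection. ■

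Unless stated otherwise, we use this lemma with $f=L$ and $Y=\Gamma$. In particular, $\nabla\tilde\varphi\cdot g_\xi=0$ on $\Gamma$.

### B.2 ONE STEP

LEMMA B.2. *Let $\varphi$ be smooth on an open subset of $\Gamma$. Let $\theta$ be within $O(\delta)$ of a compact part of that subset, with $x=\Phi(\theta)$, and let $\eta\le\bar\eta$.*

*(i) One step of the mixture satisfies*

$$\mathbb E\Delta\tilde\varphi=-\big\langle\nabla_\Gamma\varphi,\ \eta\rho\nabla_\Gamma S+\tfrac14\eta^2\nabla_\Gamma\tau\big\rangle(x)+O\big((\eta\rho+\eta^2)\delta\big),\tag{2}$$

*and $\mathbb E(\Delta\tilde\varphi)^2\le C\eta^2\delta^2$. With arbitrary bounded special updates, the terms containing $\eta\rho$ become $O(\eta\rho)$.*

*(ii) Put $u_\varphi=\mathcal U\mathcal Q\tilde\varphi$. One clean step satisfies*

$$\mathbb E\Delta(\tilde\varphi+\eta u_\varphi)=-\tfrac14\eta^2\langle\nabla_\Gamma\varphi,\nabla_\Gamma\tau\rangle(x)+\eta^3\mathcal G\varphi(x)+O(\eta^3\delta).\tag{3}$$

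*In a chart of $\Gamma$, $\mathcal G=\frac12\sum A^{ij}\partial_i\partial_j+\sum b^i\partial_i$ has smooth coefficients, and*

$$A(d\varphi,d\varphi)=\tfrac12\,\mathbb E\big|\nabla(\nabla\tilde\varphi\cdot g_\xi)\big|^2.\tag{4}$$

*Proof. Step 1: second order.* Since $\nabla\tilde\varphi\cdot\nabla L\equiv0$, a clean step gives

$$\mathbb E\Delta\tilde\varphi=\eta^2\mathcal Q\tilde\varphi-\tfrac16\eta^3\,\mathbb E\nabla^3\tilde\varphi(g_\xi,g_\xi,g_\xi)+O(\eta^4).$$

Take the Laplacian of $\nabla\tilde\varphi\cdot\nabla L\equiv0$ at a point of $\Gamma$. This gives $2\operatorname{tr}(H\nabla^2\tilde\varphi)+\langle\nabla_\Gamma\varphi,\nabla_\Gamma\tau\rangle=0$. Hence $\mathcal Q\tilde\varphi=-\frac14\langle\nabla_\Gamma\varphi,\nabla_\Gamma\tau\rangle$ on $\Gamma$.

A special step has mean increment $-\eta\langle\nabla_\Gamma\varphi,\nabla_\Gamma S\rangle(x)+O(\eta\delta)$. Clean increments are $O(\eta\delta)$, special ones are $O(\eta)$, and $\rho\le\delta^2$. This proves (i).

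*Step 2: third order.* By (1), a clean step gives

$$\mathbb E\Delta(\eta u_\varphi)=-\eta^2\big(\mathcal Q\tilde\varphi(\theta)-\mathcal Q\tilde\varphi(x)\big)+\eta^3\mathcal Qu_\varphi+O(\eta^4).$$

Adding the two expansions proves (3), with $\mathcal G\varphi=\mathcal Qu_\varphi-\frac16\mathbb E\nabla^3\tilde\varphi(g_\xi,g_\xi,g_\xi)$ restricted to $\Gamma$.

*Step 3: the form of $\mathcal G$.* Write $\Phi^i$ for the chart coordinates of $\Phi$, and put $Q^{ij}=\mathbb E(\nabla\Phi^i\cdot g_\xi)(\nabla\Phi^j\cdot g_\xi)$. The chain rule and (1) give

$$u_\varphi=\sum_i(\partial_i\varphi\circ\Phi)\,\mathcal U\mathcal Q\Phi^i+\tfrac12\sum_{i,j}(\partial_i\partial_j\varphi\circ\Phi)\,\mathcal UQ^{ij}.$$

On $\Gamma$, every $\mathcal Uh$ vanishes and $D\Phi\,g_\xi=0$. So there $\mathcal Q$ acts only on the second factor of each product. Because $D\Phi\,g_\xi=0$, the cubic term involves only first derivatives of $\varphi$. Thus $\mathcal G$ has the stated form, with $A^{ij}=\mathcal Qv$ for $v=\mathcal UQ^{ij}$.

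Both $Q^{ij}$ and its gradient vanish on $\Gamma$, and $\nabla L\cdot\nabla v=Q^{ij}$. Differentiating once gives $H\nabla v=0$ on $\Gamma$. Since $v$ vanishes on $\Gamma$, its gradient is normal, so $\nabla v=0$ there. Taking the Laplacian now gives $2\operatorname{tr}(H\nabla^2v)=\operatorname{tr}\nabla^2Q^{ij}$. Therefore $A^{ij}=\frac14\operatorname{tr}\nabla^2Q^{ij}$, which is (4). ■

### B.3 BARRIERS

LEMMA B.3. *Let $Z_t$ be adapted with $Z_0\le\beta$, and let $\zeta$ be a stopping time. For $t<\zeta$, suppose $|\Delta Z_t|\le\min(\omega/2,1/\lambda)$. Whenever also $\beta<Z_t<\beta+\omega$, suppose*

$$\mathbb E_t\Delta Z_t\le-\lambda\,\mathbb E_t(\Delta Z_t)^2+\varepsilon,\qquad0\le N\varepsilon\le\omega/4 .$$

*Then $Z$ reaches $\beta+\omega$ by time $\min(N,\zeta)$ with probability at most $Ne^{-\lambda\omega/4}$.*

*Proof.* For $|v|\le1$ we have $e^v\le1+v+v^2$. So $e^{\lambda(Z_t-\varepsilon t)}$ is a supermartingale while $Z$ is in the band and $t<\zeta$. A crossing begins with an entry at height at most $\beta+\omega/2$. From a given entry time, $Z$ reaches the top before leaving below with probability at most $e^{-\lambda(\omega/2-N\varepsilon)}$. Sum over entry times. ■

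The next two lemmas allow schedules chosen from the past and arbitrary bounded special updates. "With high probability" means with probability $1-o(1)$.

LEMMA B.4 (*The tube*). *Let $K\subset\Gamma$ be compact. With high probability, $\operatorname{dist}(\theta_t,\Gamma)=O(\delta)$ for all $t\le N$ up to the first exit of $x_t$ from $K$.*

*Proof.* Near $K$, both $Z=L-L|_\Gamma$ and $|\nabla L|^2$ are comparable to the squared distance from $\Gamma$. While $Z\le2\delta^2$ we have $|\Delta Z|\le C\eta_t\delta$. In the band $\delta^2<Z<2\delta^2$,

$$\mathbb E_t\Delta Z\le-c\eta_t\delta^2+C\eta_t\rho\delta+C\eta_t^2\le-\tfrac c2\eta_t\delta^2,$$

because $\rho\le\delta^2$ and $\eta_t\le\delta^3$. Apply Lemma B.3 with $\beta=\omega=\delta^2$, $\varepsilon=0$ and $\lambda$ a small multiple of $1/\bar\eta$. The failure probability is at most $N\exp(-c(\log N)^{4/3})$. ■

LEMMA B.5 (*The wall*). *Suppose that $E=o(\sqrt N)$, or that the rate is constant and $\rho=o(\eta)$. Fix a compact $K\subset\Gamma$ and $\tau_1>\tau(\theta_0)$. With high probability, $\tau(x_t)<\tau_1$ for all $t\le N$ up to the first exit from $K$.*

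*Proof.* By Sard's theorem, the critical values of $\tau$ attained in $K$ form a compact null set. Choose a closed band inside $(\tau(\theta_0),\tau_1)$ that avoids them, and stop if Lemma B.4 fails. In the band, (2) gives

$$\mathbb E_t\Delta\tau(x_t)\le-2c\eta_t^2+C\rho\eta_t\le-c\eta_t^2+\varepsilon .$$

In the first case take $\varepsilon=C^2\rho^2/(4c)$, so that $N\varepsilon\to0$. In the second take $\varepsilon=0$. The second moment is $O(\eta_t^2\delta^2)$ and increments are $O(\bar\eta)$. In both cases $\delta^2\asymp\bar\eta^{2/3}$. Lemma B.3 applies with $\lambda\asymp\delta^{-2}\asymp(\log N)^{8/3}$. ■

### B.4 PROOF OF THEOREM 4.1

LEMMA B.6. *At a constant rate, let $n\le N$ satisfy $n\to\infty$, $\eta\rho n\to a$ and $\eta^2n\to b$, with $a,b$ finite. Then $\theta_{\lfloor sn\rfloor}$ converges in probability, uniformly for $s\in[0,1]$, to the solution of*

$$\dot x=-\nabla_\Gamma(aS+\tfrac b4\tau),\qquad x(0)=\theta_0 .$$

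*Proof.* The potential is nonnegative, so $\int|\dot x|^2$ is bounded. Since $\Gamma$ is closed, the solution exists for all time. Take a compact neighbourhood $K$ of its path on $[0,1]$, and stop on leaving $K$ or the tube.

Apply (2) to the ambient coordinates of $x_t$. The drift errors sum to $O(\delta)$, and the martingale part has variance $O(n\eta^2\delta^2)=o(1)$. Doob's and Gronwall's inequalities give convergence of the stopped path. With Lemma B.4, this also shows that stopping has probability $o(1)$. ■

Take $n=N$ and $b=0$. If $\eta E\to a$, then $\rho\to0$ because $\eta N\to\infty$. So $\theta_N$ converges to the gradient flow of $S$ on $\Gamma$ at time $a$. Along that flow $S$ strictly decreases. The probability of installation therefore tends to zero for $a<T^\star$ and to one for $a>T^\star$. ■

### B.5 PROOF OF THEOREM 4.3

To prove $E^\star=\Omega(h_N)$, it suffices to show that along every subsequence each choice $E=o(h_N)$ eventually succeeds with probability below one half. Upper bounds may also be checked along subsequences. We may therefore assume that $\eta^2N$ converges in $[0,\infty]$.

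*Lower bounds.* Take $K$ from Definition 4.2 and choose $\tau(\theta_0)<\tau_1<\min_{\partial K}\tau$. Steps are $o(1)$, so $x_t$ cannot leave $K$ while $\tau(x_t)<\tau_1$. Whenever Lemma B.5 applies, with high probability $x_N\in K$ and

$$S(\theta_N)\ge\min_KS-O(\delta)>s_\star.$$

This proves (i).

For (iii), let $E=o(1/\eta+\eta N)$. If $\eta^2N$ stays away from zero, then $\rho=o(\eta)$ and the same argument applies. If $\eta^2N\to0$, Lemma B.6 with $a=b=0$ gives $\theta_N\to\theta_0$.

*Upper bounds.* Put $V_\kappa=S+\kappa\tau\ge S$ and fix $T>T^\star$. By continuous dependence on parameters, there is $\kappa_0>0$ with the following property. For $0\le\kappa\le\kappa_0$, the gradient flow of $V_\kappa$ from $\theta_0$ has $V_\kappa<s_\star$ at time $T$, and hence at all later times.

Suppose $\eta^2N\to b<\infty$. Take $E=a/\eta$ with $a\ge\max(T,b/(4\kappa_0))$. Lemma B.6 gives installation with high probability. The choice $\eta=N^{-1/2}$ proves (ii).

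Suppose $\eta^2N\to\infty$. Take $E=\eta N/(4\kappa_0)$ and $V=V_{\kappa_0}$. Apply Lemma B.6 to the first $n=\lfloor T/(\eta\rho)\rfloor$ steps. It shows that $V(x_n)$ converges to some $v<s_\star$.

The set $\{V\le s_\star\}$ is compact, so Sard's theorem gives a closed band of regular values in $(v,s_\star)$. In this band, (2) reads

$$\mathbb E_t\Delta V(x_t)=-\eta\rho|\nabla_\Gamma V|^2+o(\eta^2)\le-c\eta^2 .$$

Here $\rho=O(\bar\eta)$, so Lemmas B.3 and B.4 apply from time $n$ as in the proof of Lemma B.5. With high probability the band is not crossed by time $N$, and $S(\theta_N)<s_\star$. ■

### B.6 PROOF OF THEOREM 5.2

*Step 1: confinement.* Suppose either hypothesis of Lemma B.5 holds. Let $K_0\subset\Gamma_0$ be a small compact neighbourhood of $M$ with $\tau>\tau(\psi_0)$ on $K_0\setminus M$. Apply Lemmas B.4 and B.5 to $K_0\times\mathcal B$, with $\tau_1$ arbitrarily close to $\tau(\psi_0)$. They keep $\psi_t$ within $o(1)$ of $M$ until $e_t$ leaves $\mathcal B$.

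Only special steps move $e$. By B3 and invariance, in a thin shell just inside $\partial\mathcal B$,

$$\mathbb E_t\Delta|e|^2\le-c\rho\eta_t,\qquad\mathbb E_t(\Delta|e|^2)^2\le C\rho\eta_t^2 .$$

Lemma B.3 with $\lambda\asymp1/\bar\eta$ shows that the shell is not crossed. So, with high probability, $\theta_t$ stays in the tube, $\psi_t$ stays within $o(1)$ of $M$, and $e_t\in\mathcal B$, for all $t\le N$. Below we stop at the first failure. This changes the expectation of any bounded quantity by $o(1)$.

*Step 2: the trigger in the network's frame.* Let $\Psi$ be the limit map of Lemma B.1 for $\tau$ on $\Gamma_0$, with $Y=M$. Define $R(o\psi_0)=R(o)$ on $M$. This is well defined and smooth if $R$ is trivial, and also under B4, since $R(o)W_0$ determines $R(o)$. Put

$$z(\psi,e)=R(\Psi\psi)^{-1}e,\qquad z_t=z(x_t)\in\mathcal B .$$

Then $S_0(z(\psi,e))=S(\Psi\psi,e)$, so $S(\theta_t)=S_0(z_t)+o(1)$.

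The map $z$ is constant along the gradient flow of $\tau$. Hence the $\eta^2$ term in (3) vanishes identically for every test function $\varphi=F\circ z$.

*Step 3: upper bounds.* By B3 and compactness, there is $s_1<s_\star$ with $|\nabla S_0|\ge c$ on $\mathcal B\cap\{S_0\ge s_1\}$. Let $h(s)=e^{-1/(s-s_1)}$ for $s>s_1$, and $h(s)=0$ otherwise. On bounded intervals $h'\ge ch$.

Take $\varphi=h\circ S_0\circ z$. On $M\times\mathcal B$, its gradient is $h'(S)$ times the projection of $\nabla S$ onto the tangent space of $M\times\mathbb R^k$. There,

$$\langle\nabla_\Gamma\varphi,\nabla_\Gamma S\rangle\ge h'(S)\,|\nabla_eS|^2\ge c\varphi .$$

Choose $E=\Lambda(1/\eta+\eta^2N)$ for a large constant $\Lambda$. Since $\eta^2N\to\infty$, we have $\rho=o(\eta)$, and Step 1 applies. Put $Z_t=(\tilde\varphi+\eta u_\varphi)(\theta_t)+C\eta$, with $C$ chosen so that $Z_t\ge0$. Equation (3) and the expansion of a special step give

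$$\mathbb E_tZ_{t+1}\le(1-c\eta\rho)Z_t+C\eta^3+o(\eta\rho).\tag{5}$$

Setting $Z$ to zero from the stopping time on preserves (5). Iterating,

$$\mathbb E\,h(S_0(z_N))\le C\big(e^{-c\eta E}+\eta^2/\rho\big)+o(1)\le C\big(e^{-c\Lambda}+1/\Lambda\big)+o(1).$$

For large $\Lambda$, Markov's inequality at the level $h((s_1+s_\star)/2)$ gives installation with probability at least $3/4$. The choice $\eta=N^{-1/3}$ gives $E^{\min}=O(N^{1/3})$.

If $R$ is trivial, then $\tilde\varphi$ depends only on $e$ and $u_\varphi=0$. Clean steps leave $Z$ unchanged, so (5) holds without $C\eta^3$. Then $E=\Lambda/\eta$ suffices.

*Step 4: the operator on the trigger.* Assume B4 and B5. Let $B_1,\dots,B_p$ be a basis of the Lie algebra of $R(G)$, and put $D_iF(z)=\nabla F(z)\cdot B_iz$. We claim that on $M\times\mathbb R^k$,

$$\mathcal G(F\circ z)=(\mathcal AF)\circ z,\qquad\mathcal A=\tfrac12\sum_{i,j}a_{ij}D_iD_j+\sum_ib_iD_i,\tag{6}$$

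with constant coefficients.

Clean steps neither read nor change $e$, and they commute with the action of $G$ on $\psi$. So $\mathcal G$ differentiates only in $\psi$ and commutes with that action. Since $z(o\psi,e)=z(\psi,R(o)^{-1}e)$, it suffices to check (6) at $\psi_0$. Near $\psi_0$, write $R(\Psi\psi)^{-1}=\exp\sum_iy_i(\psi)B_i$, with $y(\psi_0)=0$. Then

$$F\circ z=F(e)+\sum_iy_iD_iF(e)+\tfrac12\sum_{i,j}y_iy_jD_iD_jF(e)+O(|y|^3).$$

This proves (6), with $a_{ij}=A(dy_i,dy_j)$ and $b_i=\mathcal Gy_i$ at $\psi_0$.

*Step 5: the matrix $(a_{ij})$ is positive definite.* Let $\chi$ be a nonzero linear combination of the $y_i$. The map $M\to R(G)$ is a submersion, so $\nabla_\Gamma\chi(\psi_0)\ne0$. This gradient is tangent to $M$, because $\chi$ factors through $\Psi$. It therefore equals $J\psi_0$ for some skew-symmetric generator $J$ of $G$. Since $d\chi(J\psi_0)\ne0$, the matrix $B$ by which $J$ acts on embeddings is nonzero.

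Suppose $A(d\chi,d\chi)=0$. By (4), each function $\nabla\tilde\chi\cdot g_\xi$ has zero gradient at $\psi_0$. For any two clean examples, the Lie bracket then satisfies

$$\langle J\psi_0,[g_\xi,g_{\xi'}]\rangle=g_\xi\cdot\nabla(\nabla\tilde\chi\cdot g_{\xi'})-g_{\xi'}\cdot\nabla(\nabla\tilde\chi\cdot g_\xi)=0 .$$

Invariance of the clean losses gives $\langle J\psi,g_{\xi'}\rangle\equiv0$. Differentiate this along $g_\xi$ and subtract the same identity with $\xi,\xi'$ exchanged:

$$\langle J\psi,[g_\xi,g_{\xi'}]\rangle=-2\langle Jg_\xi,g_{\xi'}\rangle .$$

The clean gradients span the normal space, so $\langle J\nu,\nu'\rangle=0$ for all normal vectors $\nu,\nu'$ at $\psi_0$.

By B4 there is a unit vector $r\in\mathbb R^m$ with $Wr=0$ throughout $\Gamma_0$ near $\psi_0$. So for every $v\in\mathbb R^k$, the vector with $W$-block $vr^\top$ and all other blocks zero is normal. Two such vectors give $\langle Bv,v'\rangle=0$ for all $v,v'$. This contradicts $B\ne0$.

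*Step 6: a test polynomial.* Write $\bar F(z)=\int_GF(R(o)z)\,do$. Give the polynomials of bounded degree the inner product of $L^2(\mathcal B)$. Each $D_i$ preserves this finite-dimensional space and is skew-adjoint. Hence

$$\langle F,\mathcal AF\rangle=-\tfrac12\sum_{i,j}a_{ij}\langle D_iF,D_jF\rangle .$$

By Step 5 and connectedness of $G$, this is negative unless $F$ is invariant. The operator $\mathcal A$ kills invariant polynomials and preserves their orthogonal complement. It follows that $F_s:=e^{s\mathcal A}F$ is bounded for $s\ge0$ and converges to $\bar F$.

The Haar probability that $S_0(R(o)z)\le s_\star+2\varepsilon$ is upper semicontinuous in $(z,\varepsilon)$. By B5 and compactness, its maximum over $\mathcal B$ is below one half for some $\varepsilon>0$. Approximate a continuous cutoff uniformly from above. This gives a polynomial $F$ such that, on $\mathcal B$,

$$F\ge0,\qquad F\ge1\text{ where }S_0\le s_\star+\varepsilon,\qquad\max\bar F<\tfrac12 .$$

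Fix $b>0$ and $p_0<\frac12$ with $F_s\le p_0$ on $\mathcal B$ for all $s\ge b$.

*Step 7: lower bounds.* We treat two cases together. In the first, the rate is constant, $\eta^2N\to\infty$ and $E=o(1/\eta+\eta^2N)$. In the second, the schedule rises and then falls, and $E=o(N^{1/3})$. Step 1 applies to both.

Put $\sigma_t=\sum_{j=t}^{N-1}\eta_j^3$. Let $t_0$ be the last index with $\sigma_{t_0}\ge b$, or zero if there is none. Then $\sigma_{t_0}\le b+1$, and

$$P:=\rho\sum_{t=t_0}^{N-1}\eta_t\to0 .$$

Indeed, in the first case $P\le\min\{\eta E,(b+1)E/(\eta^2N)\}$. In the second, Hölder's inequality gives $P\le(b+1)^{1/3}E/N^{1/3}$.

If $\sigma_0<b$, then $\mathbb E|e_N|\le CP\to0$. So $S(\theta_N)\to S_0(0)>s_\star$ in probability.

Otherwise put $\varphi_t=F_{\sigma_t}\circ z$ and $Z_t=(\tilde\varphi_t+\eta_tu_{\varphi_t})(\theta_t)$, with $\eta_N=\eta_{N-1}$. The mean increment of $Z$ has three parts.

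- Moving the weights contributes $\eta_t^3\mathcal AF_{\sigma_{t+1}}(z_t)+o(\eta_t^3)+O(\rho\eta_t)$, by (3), (6) and Steps 1 and 2.
- Replacing $\varphi_t$ by $\varphi_{t+1}$ contributes $-\eta_t^3\mathcal AF_{\sigma_{t+1}}(z_t)+O(\eta_t^4)$.
- Replacing $\eta_t$ by $\eta_{t+1}$ contributes $O(|\eta_{t+1}-\eta_t|)$.

These estimates are uniform, because every term is linear in $F_s$, which stays in a bounded subset of a finite-dimensional space. The leading terms cancel. The schedule has total variation at most $2\bar\eta$, so the remainders from $t_0$ to $N$ sum to $o(1)+O(P)+O(\bar\eta)$. Therefore

$$\mathbb P(S(\theta_N)<s_\star)\le\mathbb EF(z_N)+o(1)=\mathbb EF_{\sigma_{t_0}}(z_{t_0})+o(1)\le p_0+o(1).$$

This completes (ii). For (i), $E=o(1/\eta)$ gives $\rho=o(\eta)$ and $\mathbb E|e_N|\le C\eta E\to0$, so installation again fails.

*Step 8: bounded $\eta^2N$.* Under A2, Section B.5 gives $E^\star=O(1/\eta)$ without any compactness hypothesis. If $\eta E\to0$, Lemma B.6 gives $\theta_N\to\theta_0$, because $\theta_0$ is a critical point of $\tau$ on $\Gamma$. Hence $E^\star\asymp1/\eta$, which agrees with both formulas. ■

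### B.7 PROOF OF COROLLARY 4.4

On $\Gamma$ we have $\nabla f\ne0$ and $H=\epsilon(1-\epsilon)\nabla f\nabla f^\top$, so A1 holds. Put $D=\partial_\vartheta f=\pi(1-\pi)(w_1w_2-a_1a_2)$. Using $f=f_\star$ and completing squares,

$$|\nabla f|^2=f_\star+(1-\pi)^2(a_1-a_2)^2+\pi^2(w_1-w_2)^2+(D+2\pi-1)^2+(f_\star-1)(2\pi-1)^2 .$$

For $f_\star>1$ the minimizers are the stated ties, and they are isolated. A small ball around the start is therefore a wall.

Let $y=\pi w_1w_2$. On $\Gamma$ the conflict margin is $2y-f_\star$, and $S$ is a function of $y$ with negative derivative. Suppose $y$ and $f_\star-y$ are both at least some $c>0$, and raise $\vartheta$ at unit speed. Note that $|\partial_\vartheta f|\le f_\star$.

- If $\pi\ge\frac12$, the copy's term falls at rate $\pi(f_\star-y)$. A motion of $w$ at bounded speed keeps $f$ fixed, since $|\nabla_wf|^2\ge2\pi y$.
- If $\pi<\frac12$, then $y$ rises at rate $(1-\pi)y$. A motion of $a$ at bounded speed keeps $f$ fixed, since $|\nabla_af|^2\ge2(1-\pi)(f_\star-y)$.

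So $|\nabla_\Gamma y|$ is bounded below until the margin exceeds $\mu$. This gives A2, and Theorem 4.3 applies. ■

### B.8 PROOF OF COROLLARY 5.3

The clean solutions form the closed manifold

$$\Gamma_0=\{UW=U_0W_0\}=\{(U_0X^{-1},XW_0):X\in GL(k)\}.$$

Both factors have rank $k$. So $\dot UW+U\dot W=0$ forces $(\dot U,\dot W)=(-UY,YW)$ for some matrix $Y$, which is a tangent vector. This gives A1, B1 and B4.

Let $G=SO(k)$ act by $(Uo^\top,oW,oe)$. If $r$ is the residual of the free logits on token $v$, then $|g_\xi|^2=|U^\top r|^2+|r|^2|W_v|^2$. The law of $(v,r)$ is the same throughout $\Gamma_0$. Hence

$$\tau=\operatorname{tr}(C_1P^{-1})+\operatorname{tr}(C_2P),\qquad P=X^\top X,$$

with $C_1,C_2$ positive definite. This function attains its minimum, and we take a minimizer as the base point. Along $P=e^{tY}$, with $Y\ne0$ symmetric, its second derivative at zero is $\operatorname{tr}((C_1+C_2)Y^2)>0$. This gives B2.

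The function $S_0$ is convex and tends to infinity, because $U_0$ is injective and the trigger's labels have full support. So B3 holds for a large ball. The set $\{S_0\le s_\star\}$ is compact and convex and omits zero. It therefore lies in a half-space at positive distance from the origin. For $k\ge2$, such a half-space contains less than half of every sphere centred at zero, which gives B5. For $k=1$ the group is trivial. ■
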